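# The Exact Price of Continuous Steering in Modular Unicycle Parking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular parking designs for the unicycle fix the forward velocity $v=k_1\rho\cos\gamma$ and leave the steering free. The steering laws proposed in this framework are discontinuous at the target and do not make it Lyapunov stable in Cartesian coordinates. We determine the cost of removing these defects while keeping the velocity law. The heading is real-valued, and the regularity of a static steering law is measured in the position, uniformly in the heading.

A Lipschitz static law fails to park from an open set of configurations alongside the target. For every concave non-Lipschitz modulus of continuity, we find the best asymptotic decay of the distance from such configurations, up to factors arbitrarily close to one in distance and time. For Hölder exponent $\alpha$, it is an explicit multiple of $t^{-(1-\alpha)/(2\alpha)}$. From such configurations, no Lyapunov stable steering of any kind, and no static law with a jump below $k_1/2$, improves on the asymptotic error $(2k_1t)^{-1/2}$. Any jump above $k_1/2$ permits exponential parking. One family of continuous static laws approaches all the rate bounds. Its members are Lyapunov stable and park from every configuration off a line.

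## I. Introduction

The unicycle cannot be asymptotically stabilized by continuous static feedback [2]. Todorovski, Kim, Astolfi, and Krstić [1] avoid this obstruction in polar coordinates. With $\rho$ the distance to the target and $\gamma$ the line-of-sight (LoS) angle, they fix

$$v=k_1\rho\cos\gamma,\qquad k_1>0, \tag{1}$$

and design the steering separately. The law (1) is smooth in Cartesian coordinates, so the steering carries all the discontinuity. In those coordinates the designs give attractivity without stability.

### A. Results preview

We ask how far a better steering law can improve on [1] when (1) is kept. Brockett's theorem does not answer this question, because it allows a smooth, Lyapunov stable feedback that parks from almost every configuration. Table I gives the answer.

| Steering class | Best possible behavior | Limit | Design |
|---|---|---|---|
| Static, Lipschitz | no parking | Thm. 2(a) | none |
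| Static, modulus $Ls\ln(1/s)$ | $\rho\sim\dfrac{2k_1}{L\ln t}$ | Thm. 2(b) | Thm. 4(a) |
| Static, modulus $Ls^\alpha$, $0<\alpha<1$ | $\rho\sim\dfrac{k_1}{L^{1/\alpha}}\left(\dfrac{2(1-\alpha)k_1}{\alpha t}\right)^{\frac{1-\alpha}{2\alpha}}$ | Thm. 2(b) | Thm. 4(a) |
| Any Lyapunov stable steering, or static with jump $<k_1/2$ | error $(2k_1t)^{-1/2}$, as an upper limit | Thm. 1 | Thm. 4(b) |
| Static, jump allowed to exceed $k_1/2$ | exponential parking | | Thm. 5 |

**Table I.** Parking under (1). Each limit holds on an open set of initial configurations alongside the target. The designs approach the constants arbitrarily closely. Modulus and jump are defined in Sec. III.

### B. Literature

*a) Designs in polar coordinates.* The law (1) is due to Aicardi et al. [3]. The paper [1] pairs it with passivity-based, forwarding, and backstepping steering laws and with strict control Lyapunov functions. Other velocity laws give exponential stability in polar coordinates [6]–[8]. Recent extensions treat the bicycle [9] and the tractor-trailer [10]. The works [1], [9], [10] attribute the lack of Cartesian stability to the obstructions of [2], [4], [5]. We know of no earlier rate bound that covers all steering laws for (1).

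*b) Time-varying feedbacks.* Samson [11] and Loría, Panteley, and Teel [12] sustain an oscillation whose amplitude vanishes with the error. We borrow this idea, but generate the oscillation without a clock. The slow convergence of smooth periodic feedback is classical [13], and M'Closkey and Murray [14] show that exponential stabilization requires non-Lipschitz feedback. These are the closest earlier limitations, and they assume regularity of the whole feedback. The stability case of Theorem 1 assumes no regularity of the steering.

*c) Static feedback with an exceptional set.* The laws in [15], [16] for the nonholonomic integrator produce a rotation by state feedback and exclude a set of initial states. They design both inputs, whereas here only the steering is free.

### C. Contributions and Organization

*a) Lower bounds.* A vehicle that starts alongside the target and steers gently must sweep through the same headings repeatedly, in both directions. A static law can tell the two directions apart only by the position. Pairing consecutive visits to each heading turns this observation into a sharp speed limit.

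*b) Matching designs.* One steering law with a distance-dependent saturation approaches every rate bound in Table I. Its analysis uses the classical ideas of relaxation oscillations [17] and asymptotically autonomous systems [18]. A second law shows that the jump threshold is exact.

*c) Organization.* Sections II and III set up the problem. Sections IV and V prove the lower bounds, and Sections VI and VII give the designs.

## II. Unicycle in Polar and Lateral Representations

### A. Unicycle model

As in [1], the state consists of the position $p=(x,y)\in\mathbb R^2$ and the heading $\theta\in\mathbb R$, with

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega. \tag{2}$$

Write $p=-\rho(\cos\delta,\sin\delta)$ and $\gamma=\delta-\theta$. Then (1) reads $v=-k_1(x\cos\theta+y\sin\theta)$, and on $\rho>0$,

$$\dot\rho=-k_1\rho\cos^2\gamma,\qquad \dot\delta=\frac{k_1}{2}\sin2\gamma,\qquad \dot\gamma=\frac{k_1}{2}\sin2\gamma-\omega. \tag{3}$$

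A *trajectory* is a locally absolutely continuous solution of (1), (2) on $[0,\infty)$, for some locally integrable steering signal $\omega$. It *parks* if $(p(t),\theta(t))\to0$. Along every trajectory, $\rho$ is nonincreasing and $\rho(t)\ge\rho(0)e^{-k_1t}$.

### B. Lateral angles

For $\rho(0)>0$, follow $\delta$ continuously and define

$$\psi=\delta-\frac\pi2-n\pi,\qquad \phi=\theta-\psi .$$

Unless stated otherwise, the integer $n$ is chosen so that $|\psi(0)|\le\pi/2$. Thus $\psi$ measures the angle between $p$ and the $y$-axis, and $\phi=0$ means that the target lies exactly to the vehicle's side. The system (3) becomes

$$\dot\rho=-k_1\rho\sin^2\phi,\qquad \dot\psi=\frac{k_1}{2}\sin2\phi,\qquad \dot\phi=\omega-\frac{k_1}{2}\sin2\phi. \tag{4}$$

A trajectory is *sideways* if $\rho(0)>0$ and $|\phi(t)|\le\pi/4$ for all $t\ge0$. Our lower bounds concern the parallel-parking configurations

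$$\mathcal P(r,\varepsilon)=\{0<\rho<r,\ |\psi|<\varepsilon,\ |\theta|<\varepsilon\}.$$

This set is open in $\mathbb R^3$ and has the origin in its closure.

## III. Preliminaries of the Steering Analysis

### A. Modulus and jump

A *static law* is a function $\omega(p,\theta)$. Its trajectories are those with $\dot\theta=\omega(p,\theta)$ almost everywhere. We assume neither continuity in $\theta$ nor uniqueness of trajectories.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$. A static law *has modulus $\mu$* if it is locally bounded and

$$|\omega(p,\theta)-\omega(p',\theta)|\le\mu(|p-p'|) \tag{5}$$

for all $\theta\in\mathbb R$ and all $p,p'$ in some disc centered at the target. The *jump* of any static law is $J=\lim_{r\to0}J_r$, where

$$J_r=\sup\{|\omega(p,\theta)-\omega(p',\theta)|:\ \theta\in\mathbb R,\ 0<|p|,|p'|\le r\}.$$

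The modulus bounds the change in the steering command caused by a position error. A law that has a modulus has $J=0$.

### B. The rate associated with a modulus

Define

$$A(r)=\sup\{a\ge0:\ 2a\le\mu(2ra/k_1)\}. \tag{6}$$

For $a>0$ and $s=2ra/k_1$, the inequality in (6) reads $\mu(s)/s\ge k_1/r$. Since $\mu(s)/s$ is nonincreasing, the inequality holds for every finite $a\le A(r)$. It is an equality at $a=A(r)$ when this value is finite. The function $A$ is nondecreasing and tends to zero as $r\to0$.

There are two cases.

- The modulus is *Lipschitz* if $\mu(s)\le Ls$ for some $L>0$. Then $A(r)=0$ for $r<k_1/L$.
- Otherwise $\mu(s)/s\to\infty$ as $s\to0$, and concavity makes this ratio strictly decreasing. Then $A$ is positive, finite, and continuous on some interval $(0,r_*]$.

In the second case, let

$$T_\mu(r)=k_1\int_r^{r_*}\frac{ds}{sA(s)^2},\qquad R_\mu=T_\mu^{-1}. \tag{7}$$

The function $R_\mu(t)$ decreases to zero. We will show that it is the optimal decay of the distance.

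### C. Visits to a heading

We use the area formula [19, Ch. 3]. If $\theta$ is locally absolutely continuous on an interval $I$ and $f\ge0$ is measurable, then

$$\int_I f|\dot\theta|\,dt=\int_{\mathbb R}\ \sum_{t\in I:\ \theta(t)=\vartheta}f(t)\ d\vartheta. \tag{8}$$

For a trajectory of a static law, let $Z$ be the set of times at which $\dot\theta$ does not exist, vanishes, or differs from $\omega(p,\theta)$. Apply (8) with $f=1$ and with $f=\mathbf 1_Z$. It follows that almost every level $\vartheta\ne\theta(0)$ is visited finitely often in each bounded time interval, and never at a time in $Z$. We call such levels *regular*.

At consecutive visits $\tau<\tau'$ to a regular level, the values of $\dot\theta$ have opposite signs. Hence

$$|\omega(\tau)|+|\omega(\tau')|=|\omega(p(\tau),\vartheta)-\omega(p(\tau'),\vartheta)|. \tag{9}$$

## IV. The Limit for Stable or Small-Jump Steering

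### A. Sideways trajectories

**Lemma 1.** *Consider any trajectory with $\rho(0)>0$.*

*(a) If $\varepsilon\le\pi/8$, $|\psi(0)|\le\varepsilon$, and $|\theta(t)|\le\varepsilon$ for all $t$, then $|\phi(t)|\le2\varepsilon$ for all $t$.*

*(b) If the trajectory is sideways, for any choice of $n$, then*

$$\ln\frac{\rho(0)}{\rho(t)}\le\sin^2\psi(0)+k_1\int_0^t\sin^2\theta(\tau)\,d\tau. \tag{10}$$

*If in addition $\theta\to0$, then $\psi\to0$ and $\phi\to0$.*

*Proof.* With $\operatorname{sinc}z=(\sin z)/z$, (4) gives

$$\dot\psi=k_1\operatorname{sinc}(2\phi)\,(\theta-\psi). \tag{11}$$

While $|\phi|<\pi/2$, the coefficient is positive, so $\psi(t)$ is a weighted average of $\psi(0)$ and past values of $\theta$. In case (a), this gives $|\psi|\le\varepsilon$ and $|\phi|\le2\varepsilon$. Hence $|\phi|$ never reaches $\pi/2$, which proves (a).

On a sideways trajectory, the coefficient in (11) is at least $2k_1/\pi$. Thus $\theta\to0$ implies $\psi\to0$ and $\phi\to0$. Finally, the identity $\sin^2(\phi+\psi)-\sin^2\phi=\sin\psi\sin(2\phi+\psi)$ and (4) give

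$$k_1\sin^2\theta=\frac{d}{dt}\left(\sin^2\psi-\ln\rho\right)+k_1\sin^2\psi\cos2\phi .$$

The last term is nonnegative, and integration yields (10). ∎

**Lemma 2.** *If a static law has jump $J<k_1/2$, there exist $r,\varepsilon>0$ such that each of its parking trajectories from $\mathcal P(r,\varepsilon)$ is sideways.*

*Proof.* Choose $r$ with $J_r<k_1/2$, and $\phi_*\in(0,\pi/4)$ with $\frac{k_1}{2}\sin2\phi_*\ge J_r$. Choose $\varepsilon$ with $2\varepsilon<\phi_*$ and $\phi_*+\varepsilon<\pi/4$.

For a parking trajectory from $\mathcal P(r,\varepsilon)$, let $H=\{t:|\omega(t)|>J_r\}$. By (9), a regular level visited at a time in $H$ has no other visit. The heading crosses such a level exactly once, so the level lies between $\theta(0)$ and $\lim\theta=0$. By (8),

$$\int_H|\omega|\,dt\le|\theta(0)|<\varepsilon .$$

Initially $|\phi|<\phi_*$. If $|\phi|$ reached $\pi/4$, there would be an interval on which it goes from $\phi_*$ to $\pi/4$ while staying between these values. On that interval, (4) gives

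$$\frac{d}{dt}|\phi|\le|\omega|-J_r\le|\omega|\mathbf 1_H$$

almost everywhere. Then $\pi/4-\phi_*<\varepsilon$, a contradiction. ∎

### B. The lower bound

**Theorem 1.** *Consider (1), (2) with steering of either of the following kinds:*

1. *a static law with jump $J<k_1/2$;*
2. *any steering, possibly discontinuous, time-varying, or dynamic, that keeps $|\theta|\le\pi/8$ on all trajectories from some neighborhood of the origin. This includes every steering that makes the origin Lyapunov stable.*

*Then there exist $r,\varepsilon>0$ such that every parking trajectory from $\mathcal P(r,\varepsilon)$ satisfies*

$$\int_0^\infty\theta^2\,dt=\infty,\qquad \limsup_{t\to\infty}\sqrt{2k_1t}\,\max\{\rho(t),|\theta(t)|\}\ge1. \tag{12}$$

*Proof.* By Lemma 2 or Lemma 1(a), these trajectories are sideways for small $r,\varepsilon$. The first claim follows from (10).

If the second claim fails, there is $c<1$ such that $\max\{\rho^2,\theta^2\}\le c/(2k_1t)$ for large $t$. Then (10) gives $\rho(t)\ge Ct^{-c/2}$ for some $C>0$ and all large $t$. This contradicts $\rho=O(t^{-1/2})$. ∎

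The designs of [1] have Hurwitz linearizations in polar coordinates, so their headings converge exponentially. Theorem 1 shows that, under (1), such convergence from the parallel-parking configurations forces both Cartesian instability and a jump of at least $k_1/2$.

## V. The Limit for a Prescribed Modulus

### A. A speed limit

**Lemma 3.** *For $M>0$ and $\lambda>1$, there exists $\varepsilon=\varepsilon(k_1,M,\lambda)>0$ with the following property. Suppose that, on $I=[t_0,t_1]$, a trajectory of a static law satisfies*

$$\rho(t_0)=r>0,\quad \rho(t_1)=r/\lambda,\quad |\omega|\le M,\quad |\theta|\le\varepsilon,\quad |\phi|\le2\varepsilon .$$

*If (5) holds for $|p|,|p'|\le r$, and $A(\lambda r)<\infty$, then*

$$A(\lambda r)^2\,(t_1-t_0)\ge\frac{k_1\ln\lambda}{\lambda}. \tag{13}$$

*Proof.* Write $A=A(\lambda r)$ and $E=\int_I\omega^2dt$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, at a rate depending only on $k_1,M,\lambda$.

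*Step 1: steering energy.* By (4), $k_1\int_I\sin^2\phi\,dt=\ln\lambda$, so $\int_I\phi^2dt\ge(\ln\lambda)/k_1$. Also,

$$\omega^2=\left(\dot\phi+\frac{k_1}{2}\sin2\phi\right)^2\ge\frac{k_1^2}{4}\sin^22\phi+k_1\frac{d}{dt}\sin^2\phi .$$

Integration gives $E\ge k_1^2\operatorname{sinc}^2(4\varepsilon)\int_I\phi^2dt-4k_1\varepsilon^2$. Therefore

$$E\ge(1-o(1))\,k_1^2\int_I\phi^2dt\ge(1-o(1))\,k_1\ln\lambda. \tag{14}$$

By the Cauchy–Schwarz inequality,

$$k_1\int_I|\phi\omega|\,dt\le(1+o(1))E. \tag{15}$$

*Step 2: a supporting line.* There is $q\in[0,1]$ such that

$$\mu(s)\le2(1-q)A+\frac{qk_1}{\lambda r}\,s\qquad\text{for all }s\ge0. \tag{16}$$

If $A=0$, this holds with $q=1$ by (6). If $A>0$, take a supporting line of $\mu$ at $s_0=2\lambda rA/k_1$, where $\mu(s_0)=2A$. Its slope lies between $0$ and $\mu(s_0)/s_0=k_1/(\lambda r)$, which gives (16).

*Step 3: pairing the visits.* Let $\tau_1<\dots<\tau_N$ be the visits in $I$ to a regular level. Group them as $(\tau_1,\tau_2),(\tau_3,\tau_4),\dots$. The headings in a pair $(\tau,\tau')$ agree, so $\psi(\tau)-\psi(\tau')=\phi(\tau')-\phi(\tau)$. Hence

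$$|p(\tau)-p(\tau')|\le r\big(|\phi(\tau)|+|\phi(\tau')|\big)+\rho(\tau)-\rho(\tau').$$

Combine this with (9), (5), and (16), and sum over the pairs. The differences of $\rho$ total at most $r$, because $\rho$ is monotone. At most one visit is unpaired, and it contributes at most $M$. Thus

$$\sum_{i=1}^N|\omega(\tau_i)|\le\sum_{i=1}^N\left[(1-q)A+\frac{qk_1}{\lambda}|\phi(\tau_i)|\right]+k_1+M .$$

Integrating over the levels in $[-\varepsilon,\varepsilon]$ and using (8), we obtain

$$E\le(1-q)A\int_I|\omega|\,dt+\frac{qk_1}{\lambda}\int_I|\phi\omega|\,dt+2\varepsilon(k_1+M).$$

By (14), the last term is $o(1)E$. With (15) and Cauchy–Schwarz, this gives

$$\left(1-\frac q\lambda-o(1)\right)E\le(1-q)A\sqrt{E\,(t_1-t_0)} .$$

Divide by $1-q/\lambda$, which is at least $\max\{1-q,\ 1-1/\lambda\}$. The result is $A^2(t_1-t_0)\ge(1-o(1))E$. For small $\varepsilon$, (14) now yields (13). ∎

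### B. The lower bound

**Theorem 2.** *Consider (1), (2) with a static law that has modulus $\mu$ in the sense of Def. 1. There exist $r,\varepsilon>0$ such that the following hold.*

*(a) If $\mu$ is Lipschitz, no trajectory from $\mathcal P(r,\varepsilon)$ parks.*

*(b) Otherwise, for every parking trajectory from $\mathcal P(r,\varepsilon)$ and every $\lambda>1$,*

$$\rho(t)\ge\lambda^{-1}R_\mu(\lambda t)\qquad\text{for all sufficiently large }t. \tag{17}$$

*Proof.* The law has $J=0$, so we take $r,\varepsilon$ from Lemma 2. Consider a parking trajectory from $\mathcal P(r,\varepsilon)$. Its steering is bounded, and $\phi\to0$ by Lemma 1(b).

Fix $\lambda>1$ and let $r_j=\lambda^{-j}$. For large $j$, let $t_j$ be the first time at which $\rho=r_j$. Lemma 3 applies on $[t_j,t_{j+1}]$ for all large $j$, and gives

$$A(r_{j-1})^2\,(t_{j+1}-t_j)\ge\frac{k_1\ln\lambda}{\lambda}.$$

In case (a), the left side is zero for large $j$, a contradiction.

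In case (b), the monotonicity of $A$ and (7) give

$$\lambda(t_{j+1}-t_j)\ge T_\mu(r_{j-1})-T_\mu(r_{j-2}).$$

Summing, we get $T_\mu(r_{j-2})\le\lambda t_j+C$ for a constant $C$. For large $j$ and $t\in[t_j,t_{j+1}]$, it follows that

$$\rho(t)\ge\lambda^{-3}r_{j-2}\ge\lambda^{-3}R_\mu(\lambda t+C)\ge\lambda^{-3}R_\mu(\lambda^3t).$$

Since $\lambda>1$ is arbitrary, this is (17). ∎

**Remark 1.** Theorem 2 does not assume stability. If the origin is Lyapunov stable, (5) is needed only for $\theta$ near zero, since the trajectories in the proof visit no other headings when $r,\varepsilon$ are small.

## VI. Saturated LoS Angle (SaLSA) Controller

Let $\operatorname{sat}_a(h)=\max\{-a,\min\{a,h\}\}$. We consider the steering law

$$\boxed{\ \omega=-k_2\theta+\operatorname{sat}_{a(\rho)}\!\left(\frac{k_3}{2}\sin2\gamma\right)\ }\qquad k_2>0,\quad k_3>k_1+k_2. \tag{18}$$

The saturation level $a:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and locally Lipschitz on $(0,\infty)$, with $a(0)=0$. The saturated term is zero at $\rho=0$, so (18) is continuous on $\mathbb R^3$. The set

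$$\mathcal Y=\{x=\theta=0,\ y\ne0\}$$

consists of equilibria. Wherever $a>0$, the gain condition makes them repel the angles. The heading then oscillates, and the oscillation carries the vehicle sideways.

### A. Stability and almost global parking

**Theorem 3.** *The closed loop (1), (2), (18) has a unique trajectory from every initial state, and*

$$\rho(t)\le\rho(0),\qquad |\theta(t)|\le\max\{|\theta(0)|,\ a(\rho(0))/k_2\}. \tag{19}$$

*Thus the origin is Lyapunov stable in $(x,y,\theta)$. Every trajectory starting outside $\mathcal Y$ has $a(\rho(t))\to0$ and $\theta(t)\to0$. In particular, it parks if $a$ is positive on $(0,\infty)$.*

*Proof.* The sets $\{\rho=0\}$ and $\{\rho>0\}$ are invariant. On the first, $\dot\theta=-k_2\theta$. On the second, the closed loop is locally Lipschitz. This gives uniqueness. The inequality

$$|\dot\theta+k_2\theta|\le a(\rho) \tag{20}$$

and the monotonicity of $\rho$ give (19) and forward completeness.

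Let $\rho_\infty=\lim\rho(t)$, and suppose that $a(\rho_\infty)>0$. The trajectory then stays in a compact subset of $\{\rho>0\}$. By LaSalle's principle, $\cos\gamma=0$ on its limit set, and hence $0=\dot\gamma=k_2\theta$ there. The limit set is connected, so it is a single point of $\mathcal Y$.

The saturation is therefore eventually inactive. After changing $n$, the pair $(\phi,\theta)$ tends to zero and eventually solves

$$\dot\phi=\frac{k_3-k_1}{2}\sin2\phi-k_2\theta,\qquad \dot\theta=\frac{k_3}{2}\sin2\phi-k_2\theta .$$

The linearization has trace $k_3-k_1-k_2>0$ and determinant $k_1k_2>0$. The origin is thus a source, and only the zero solution converges to it. The trajectory reaches $\mathcal Y$ in finite time and, by backward uniqueness, starts there.

Every other trajectory has $a(\rho)\to0$, and then $\theta\to0$ by (20). ∎

This is consistent with [2], because the equilibria in $\mathcal Y$ accumulate at the origin.

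### B. Modulus of the controller

**Lemma 4.** *Let $\rho=|p|>0$, $\rho'=|p'|\le\rho$, and $s=|p-p'|$. The law (18) satisfies*

$$|\omega(p,\theta)-\omega(p',\theta)|\le\max\left\{\min\left\{2a(\rho),\frac{k_3s}{\rho}\right\},\ a(\rho)-a(\rho')\right\}. \tag{21}$$

*Proof.* The case $p'=0$ is immediate. Otherwise, $\rho|\sin(\gamma-\gamma')|$ is the distance from $p$ to the line through $0$ and $p'$, so it is at most $s$. Hence

$$\tfrac12|\sin2\gamma-\sin2\gamma'|\le|\sin(\gamma-\gamma')|\le s/\rho .$$

The map $(a,h)\mapsto\operatorname{sat}_a(h)$ is $1$-Lipschitz in the maximum norm. The left side of (21) is therefore at most $\max\{k_3s/\rho,\ a(\rho)-a(\rho')\}$. It is also at most $2a(\rho)$. These two bounds imply (21). ∎

### C. Optimality

**Theorem 4.** *Let $\lambda>1$. In each case below, the gains and the level $a$ in (18) can be chosen so that, under (1), every trajectory starting outside $\mathcal Y$ parks and has the stated property.*

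*(a) Given a non-Lipschitz modulus $\mu$, the law satisfies (5) for all $p,p',\theta$, and*

$$\rho(t)\le\lambda R_\mu(t/\lambda)\qquad\text{for all sufficiently large }t. \tag{22}$$

*(b) The law is locally Hölder continuous with exponent $1/2$, has jump zero, and*

$$\limsup_{t\to\infty}\sqrt{2k_1t}\,\big(\rho(t)+|\theta(t)|\big)\le\lambda. \tag{23}$$

*Proof.* Trajectories with $\rho(0)=0$ satisfy both bounds. For the others, we use Lemma A1 in the Appendix. It states that, for any $\chi<1$,

$$\liminf_{t\to\infty}\frac1t\int_{\rho(t)}^{\rho(0)}\frac{ds}{s\,a(s)^2}\ge\frac{\chi k_1}{k_3^2}, \tag{24}$$

provided that $a$ is positive, $\rho a'(\rho)$ is continuous and bounded near zero, and $k_1k_2/(k_3-k_1-k_2)^2$ is small enough.

*(a)* Take $k_3=\lambda k_1$, and take $k_2$ so small that (24) is available with some $\chi>1/\lambda$. Choose $\bar r\le r_*$ with $4A(\bar r)\le k_3\min\{1,\ln\lambda\}$. Define

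$$a(\rho)=\frac{1}{\ln\lambda}\int_{\rho/\lambda^2}^{\rho/\lambda}\frac{A(s)}{s}\,ds\qquad(0<\rho\le\bar r),$$

with $a(0)=0$ and $a(\rho)=a(\bar r)$ for $\rho>\bar r$. On $(0,\bar r)$, this function is positive and $C^1$, and

$$A(\rho/\lambda^2)\le a(\rho)\le A(\rho/\lambda),\qquad 0\le\rho a'(\rho)\le\frac{A(\rho/\lambda)}{\ln\lambda}. \tag{25}$$

We check that both terms in (21) are at most $\mu(s)$. The bound $a(\rho)\le A(\rho/\lambda)$ holds for all $\rho>0$. By (6), it gives $2a(\rho)\le\mu(2\rho a(\rho)/k_3)$. Thus the function $s\mapsto\min\{2a(\rho),k_3s/\rho\}$ is at most $\mu$ at its corner. Since $\mu$ is concave and nondecreasing, it is at most $\mu$ everywhere.

For the second term, it suffices to show that $a(\rho)-a(\rho')\le\mu(d)$ when $\rho'\le\rho\le\bar r$ and $d=\rho-\rho'$. Let $\hat A=A(\rho/\lambda)$ and $s_0=2\rho\hat A/k_3$. Then $s_0\le\rho/2$ and $\mu(s_0)=2\hat A$.

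- If $d\ge s_0$, then $a(\rho)-a(\rho')\le\hat A\le\mu(d)$.
- If $d<s_0$, then (25) gives $a'\le2\hat A/(\rho\ln\lambda)\le k_3/\rho$ on $(\rho',\rho)$. Hence $a(\rho)-a(\rho')\le k_3d/\rho\le\mu(d)$, by concavity.

This proves (5).

By (25), the integral in (24) is at most $T_\mu(\rho(t)/\lambda^2)/k_1+O(1)$. Hence $T_\mu(\rho(t)/\lambda^2)\ge t/\lambda^3$ for large $t$, that is,

$$\rho(t)\le\lambda^2R_\mu(t/\lambda^3).$$

Running the construction with $\lambda^{1/3}$ in place of $\lambda$ gives (22).

*(b)* Take $a(\rho)=k_4\rho$ with $k_4>0$. The right side of (21) is at most $\max\{\sqrt{2k_3k_4s},\ k_4s\}$, which gives the stated regularity. By (24),

$$\limsup_{t\to\infty}\sqrt{2k_1t}\;a(\rho(t))\le k_3/\sqrt\chi .$$

Variation of constants in (20) gives $\limsup\sqrt t\,|\theta|\le k_2^{-1}\limsup\sqrt t\,a(\rho)$. The left side of (23) is therefore at most

$$\frac{1}{\sqrt\chi}\left(\frac{k_3}{k_2}+\frac{k_3}{k_4}\right).$$

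Fix $\chi<1$ and the ratio $k_3/k_2>1$, both close to one. Take $k_2$ large, so that $k_3>k_1+k_2$ and $k_1k_2/(k_3-k_1-k_2)^2$ is small enough. Finally, take $k_4$ large. ∎

**Corollary 1.** *For the log-Lipschitz and Hölder moduli in Table I, let $R(t)$ be the expression listed there. Under (1), every static law with that modulus has $\liminf\rho(t)/R(t)\ge1$ along all parking trajectories from some $\mathcal P(r,\varepsilon)$. For each $\lambda>1$, some law (18) with that modulus parks with $\limsup\rho(t)/R(t)\le\lambda$ from every state outside $\mathcal Y$.*

*Proof.* For $\mu(s)=Ls^\alpha$ and $m=\alpha/(1-\alpha)$, (6) and (7) give

$$A(r)=\frac12L^{\frac1{1-\alpha}}\left(\frac r{k_1}\right)^m,\qquad T_\mu(r)\sim\frac{2k_1}{m}L^{-\frac2{1-\alpha}}\left(\frac r{k_1}\right)^{-2m}.$$

If $\mu(s)=Ls\ln(1/s)$ near zero, then $A(r)=\frac{k_1}{2r}e^{-k_1/(Lr)}$ for small $r$, and $\ln T_\mu(r)\sim2k_1/(Lr)$.

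In both cases $R_\mu\sim R$, and $\lim_{t\to\infty}R(\lambda t)/R(t)$ tends to one as $\lambda\to1$. Apply Theorems 2(b) and 4(a). ∎

### D. The accuracy of Lipschitz steering

Lipschitz steering cannot complete the maneuver. When the heading must stay small, the distance at which it stalls is exactly $k_1/L$.

**Corollary 2.** *Consider (1), (2), and let $L>0$.*

*(a) Let $r<k_1/L$ and $1<\lambda<k_1/(Lr)$. Let a locally bounded static law be $L$-Lipschitz in $p$ for $|p|\le r$. Then there exists $\varepsilon>0$ such that every trajectory from $\mathcal P(r,\varepsilon)$ that keeps $|\theta|\le\varepsilon$ has $\rho(t)>\rho(0)/\lambda$ for all $t$.*

*(b) Let $r>k_1/L$ and $\varepsilon>0$. There is a continuous static law, $L$-Lipschitz in $p$, under which every trajectory starting outside $\mathcal Y$ with $|\theta(0)|\le\varepsilon$ keeps $|\theta|\le\varepsilon$ and has $\theta\to0$ and $\lim\rho\le r$.*

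*Proof.* In (a), $A(\lambda\rho(0))=0$. Let $M$ bound $|\omega|$ on $\{\rho\le r,\ |\theta|\le1\}$, and take $\varepsilon\le\pi/8$ small enough for Lemma 3. By Lemma 1(a), reaching the distance $\rho(0)/\lambda$ would contradict (13).

In (b), use (18) with $k_3=Lr$, $0<k_2<k_3-k_1$, and

$$a(\rho)=\min\{L\max\{\rho-r,0\},\ k_2\varepsilon\}.$$

The right side of (21) vanishes for $\rho\le r$ and is at most $Ls$ for $\rho>r$. Theorem 3 gives the remaining claims. ∎

**Remark 2.** The assumption (1) is essential in Theorem 2. Take $a(\rho)=k_4\rho$ and multiply both inputs by $\rho$. By (21), the resulting feedback is locally Lipschitz. It traces the same paths on $\{\rho>0\}$, so it parks from almost every configuration.

## VII. Turn-One-Way (TOW) Controller

It remains to show that the threshold $k_1/2$ in Theorem 1 cannot be raised. The next law turns quickly in one direction only, and parks either forward or in reverse.

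Fix $\varepsilon\in(0,\pi/8)$ and $k_2>0$. For $\rho>0$, let $\hat\gamma\in[-\varepsilon,\pi-\varepsilon)$ equal $\gamma$ modulo $\pi$, and let $\hat\delta=\theta+\hat\gamma$. Set

$$\boxed{\ \omega=\frac{k_1}{2}\max\{\sin2\hat\gamma,-2\varepsilon\}+k_2\big(\hat\gamma+\varepsilon\tanh\hat\delta\big)\ } \tag{26}$$

At $\rho=0$, set $\omega=-k_2\varepsilon\tanh\theta$. The final approach is a bounded variant of the passivity-based designs in [1], [3].

**Theorem 5.** *The law (26) has jump*

$$J\le\frac{k_1}{2}+k_1\varepsilon+k_2(\pi+2\varepsilon).$$

*Every trajectory of (1), (2), (26) parks, with $\rho(t)+|\theta(t)|=O(e^{-ct})$. The exponent $c>0$ depends only on $k_1,k_2,\varepsilon$, while the implied constant depends on the trajectory. Thus every jump bound above $k_1/2$ permits exponential parking.*

*Proof.* The values of $\omega$ lie in $[-k_1\varepsilon-2k_2\varepsilon,\ k_1/2+k_2\pi]$, which bounds $J$. The case $\rho(0)=0$ is immediate. For $\rho(0)>0$, (3) gives

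$$\dot{\hat\delta}=\frac{k_1}{2}\sin2\hat\gamma,\qquad \dot{\hat\gamma}\le-k_2\big(\hat\gamma+\varepsilon\tanh\hat\delta\big),$$

with equality when $\hat\gamma\le\pi/2$.

The rate $\dot{\hat\gamma}$ is positive at $\hat\gamma=-\varepsilon$ and is at most $-k_2\varepsilon$ for $\hat\gamma\ge2\varepsilon$. The discontinuity surface $\gamma\equiv-\varepsilon\pmod\pi$ therefore repels from both sides. A trajectory starting on it leaves at once, and no trajectory reaches it later. After a finite time, $\hat\gamma$ stays in $(-\varepsilon,2\varepsilon]$.

In that region, the function

$$U=k_1\sin^2\hat\gamma+2k_2\varepsilon\ln\cosh\hat\delta$$

satisfies $\dot U=-k_1k_2\hat\gamma\sin2\hat\gamma\le0$. Hence $\hat\delta$ is bounded, and LaSalle's principle gives $(\hat\delta,\hat\gamma)\to0$. The linearization has the Hurwitz characteristic polynomial $s^2+k_2s+k_1k_2\varepsilon$. Thus $\theta=\hat\delta-\hat\gamma$ decays exponentially. So does $\rho$, since $\dot\rho=-k_1\rho\cos^2\hat\gamma$. ∎

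## VIII. Conclusion

With the modular velocity law, continuous static steering can make the target Lyapunov stable and park from every configuration off a line. The cost is speed. From configurations alongside the target, stability limits the error to $(2k_1t)^{-1/2}$, a non-Lipschitz modulus $\mu$ limits the distance to $R_\mu(t)$, and a Lipschitz modulus prevents parking. The law (18) approaches both rates, including their constants. For static steering, exponential parking becomes possible when the jump exceeds $k_1/2$.

The convergence estimates are asymptotic along each trajectory and are not uniform near $\mathcal Y$. The borderline case $J=k_1/2$ is not decided here.

## Appendix

**Lemma A1.** *For each $\chi\in(0,1)$, there exists $\nu_0>0$ with the following property. In (18), let $a$ be positive on $(0,\infty)$, and let it be $C^1$ with $\rho a'(\rho)$ bounded on some interval $(0,\bar r)$. If*

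$$k_1k_2\le\nu_0(k_3-k_1-k_2)^2,$$

*then (24) holds for every trajectory starting outside $\mathcal Y$ with $\rho(0)>0$.*

*Proof.* Put $b=k_3-k_1-k_2>0$ and $\nu=k_1k_2$, and take $\nu_0<1/4$. The polynomial $\sigma^2-b\sigma+\nu$ then has roots $0<\sigma_-<\sigma_+$. Let $P(t)$ be the integral in (24). By (4),

$$\dot P=\frac{k_1\sin^2\phi}{a(\rho)^2}. \tag{27}$$

By Theorem 3, the trajectory parks and $\omega\to0$. Once $|\omega|<k_1/2$, each interval $|\phi-j\pi|\le\pi/4$, $j\in\mathbb Z$, is forward invariant. If $\phi$ enters none of them after that time, then $\dot P\to\infty$ and (24) holds. Otherwise, after changing $n$ and the time origin, the trajectory is sideways. Lemma 1(b) then gives $\phi,\psi\to0$.

*Step 1: rescaling.* Let $w=(k_3\phi,\ k_2k_3\psi)$. This vector never vanishes, because the trajectory avoids $\mathcal Y$. From (4) and (18),

$$\begin{aligned}\dot w_1&=-(k_1+k_2)w_1-w_2+k_3\operatorname{sat}_{a(\rho)}(w_1)+O(|w|^3),\\ \dot w_2&=\nu w_1+O(|w|^3).\end{aligned}$$

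Without the saturated term, the linear part has eigenvalues $-k_1$ and $-k_2$. There are therefore a quadratic norm and constants $c,C>0$ such that, for large $t$,

$$\frac{d}{dt}\|w\|\le-2c\|w\|+Ca(\rho).$$

Set $u=w/a(\rho)$ and $K=C/c$. Along the trajectory,

$$0\le-\frac{\dot a}{a}=\frac{k_1\rho a'(\rho)\sin^2\phi}{a}=O(a\|u\|^2). \tag{28}$$

If $\|u\|\ge K$ for all large $t$, then $w$ decays exponentially. By (4), $\rho$ then has a positive limit, which is false. So $\|u\|<K$ at arbitrarily large times. When $\|u\|=K$ and $t$ is large, (28) gives $\frac{d}{dt}\|u\|\le-cK+o(1)<0$.

Hence $u$ is bounded, and $\dot u=F(u)+o(1)\|u\|$ as $t\to\infty$, where

$$F(u)=\begin{pmatrix}k_3\operatorname{sat}_1(u_1)-(k_1+k_2)u_1-u_2\\ \nu u_1\end{pmatrix}.$$

In the strip $|u_1|<1$, the field $F$ is linear with eigenvalues $\sigma_\pm>0$. For large $t$, a positive definite quadratic form therefore increases along $u(t)$ whenever $u(t)$ is near zero. Since $u\ne0$, it stays bounded away from zero.

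Its limit set $\Omega$ is thus compact and avoids the origin. The field $F$ is globally Lipschitz. By Gronwall's inequality, if $t_j\to\infty$ and $u(t_j)$ converges, then $u(t_j+\cdot)$ converges locally uniformly on $\mathbb R$ to an orbit of $F$. This orbit is contained in $\Omega$.

*Step 2: the limiting orbits are mostly saturated.* Let $z$ be such an orbit. Multiply its first equation by $\dot z_1$, integrate by parts, and use $\dot z_2=\nu z_1$. This gives

$$\int_0^T\dot z_1^2\,dt=\nu\int_0^Tz_1^2\,dt+O(1), \tag{29}$$

uniformly in $T$ and in the orbit.

The orbit cannot remain in the strip for all sufficiently negative times, since it would tend to the origin backward in time. Each stay in the strip therefore has a starting time, from which we measure $t$. By symmetry, assume that $z_1=1$ and $\dot z_1\le0$ at that time.

In the strip, $\ddot z_1-b\dot z_1+\nu z_1=0$. So $\zeta=\sigma_-z_1-\dot z_1$ satisfies $\dot\zeta=\sigma_+\zeta$ and $\zeta(0)\ge\sigma_-$. Consequently,

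$$\dot z_1=\sigma_-z_1-\zeta\le-\sigma_-\left(e^{\sigma_+t}-1\right).$$

Thus $z_1$ decreases to $-1$ within a time $d_*=h/\sigma_+$, where $h>0$ solves

$$e^h-1-h=2\sigma_+/\sigma_- .$$

By Cauchy–Schwarz, a complete crossing of duration $d\le d_*$ contributes at least $4/d\ge4d/d_*^2$ to $\int\dot z_1^2dt$. At most two crossings are cut by the endpoints of $[0,T]$. The time spent in the strip is therefore at most

$$2d_*+\frac{d_*^2}{4}\int_0^T\dot z_1^2\,dt .$$

The time spent outside the strip is at most $\int_0^Tz_1^2dt$. With (29), we obtain

$$T\le\left(1+\frac{\nu d_*^2}{4}\right)\int_0^Tz_1^2\,dt+O(1). \tag{30}$$

*Step 3: averaging.* By Step 1, the bound (30) transfers to $u$ on the windows $[t,t+T]$, with an error that vanishes as $t\to\infty$ for fixed $T$. Summing over consecutive windows and then letting $T\to\infty$, we get

$$\liminf_{t\to\infty}\frac1t\int_0^tu_1^2\,d\tau\ge\left(1+\frac{\nu d_*^2}{4}\right)^{-1}. \tag{31}$$

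As $\nu/b^2\to0$, we have $\sigma_+/\sigma_-\to\infty$ and $h\to\infty$. Hence

$$\nu d_*^2=\frac{\sigma_-}{\sigma_+}h^2=\frac{2h^2}{e^h-1-h}\to0 .$$

For small $\nu_0$, the right side of (31) is therefore at least $\chi$. By (27), $\dot P=(1+o(1))\,k_1u_1^2/k_3^2$, and (24) follows. ∎
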